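# Fisher Consistency at Second-Order Stationary Points Takes Exactly $2^{K-1}$ Decision Functions for Combination Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-convex surrogate loss can identify the best combination of $K$ treatments with only $K$ decision functions, as the multi-label residual weighted learning of Xu et al. shows. That guarantee concerns global minimizers, whereas algorithms return stationary points. We ask how many decision functions are needed for the stationary points themselves to recommend an optimal treatment. We consider all twice continuously differentiable losses definable in an o-minimal structure, with arbitrary decoding. For $K\ge3$, exactly $2^{K-1}$ functions are needed at second-order stationary points, against $2^K-1$ at first-order ones. More generally, if the treatment effects range over a linear space of dimension $D\ge5$, the two numbers are $\lceil D/2\rceil$ and $D$. We also treat nonsmooth losses that keep $K$ functions and the sign rule. The smallest worst-case number of spurious basins of such a Fisher consistent loss is $\binom{K}{\lfloor K/2\rfloor}-1$, even with only pairwise interactions.

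## 1. Introduction

An individualized treatment rule (ITR) assigns treatment according to a patient's covariates. When $K$ treatments can be combined, the rule chooses among $2^K$ options, and interactions prevent it from considering the components separately. Outcome and residual weighted learning [31, 32] estimate such rules by minimizing a surrogate loss. For combinations, the Hamming-type losses of Liang et al. [12] use $K$ decision functions but require weak interactions. Xu et al. [28] removed that requirement with the non-convex generalized $\psi$-loss. They proved Fisher consistency for its global minimizers and showed that their algorithm reaches stationary points. This leaves open whether the saving from $2^K$ to $K$ functions can survive at the points an algorithm reaches.

Two lines of work bear on this question. The first studies the dimension of consistent surrogates. Ramaswamy and Agarwal [18] showed that a convex surrogate for $N$-class classification needs $N-1$ functions. Later work treats partial consistency [17] and other multi-label criteria [30]. These lower bounds use convexity. Laha et al. [8] construct smooth, non-concave, Fisher consistent surrogates for treatment regimes and analyze the landscapes of those particular surrogates.

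The second line studies non-convex problems whose second-order stationary points are globally optimal. For the Burer–Monteiro factorization, the rank at which this holds for generic costs is about the square root of twice the number of constraints [2, 26]. Levin et al. [11] characterize the parametrizations that send second-order stationary points to stationary points. These results concern given parametrizations. For an arbitrary loss and a $D$-dimensional space of effects, one can count first and second derivatives, as in Kuiper's bound for tight immersions [7]. This gives only $m(m+3)/2\ge D$ for the number $m$ of decision functions.

In this paper we show that the true threshold is $m=\lceil D/2\rceil$. Thus smooth non-convexity saves a factor of two over convexity, and no more. The lower bound studies the sets of effects that make a given point stationary, on a logarithmic scale near a tie. The matching loss is built on a manifold of half the ambient dimension inside a polytope. We also determine how many spurious basins the sign rule forces on nonsmooth losses such as the $\psi$-loss.

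Section 2 sets up the problem, Section 3 constructs the loss, and Section 4 states the results. Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Background

Let $(\mathbf X,\mathbf A,Y)$ denote the covariates, a treatment in $\mathcal A=\{-1,1\}^K$, and an outcome to be maximized. We adopt the causal assumptions of [28]. Define the treatment-free effect and the residual effects by
$$g(\mathbf x)=2^{-K}\sum_{a}\mathbb E[Y\mid \mathbf x,a],\qquad \mu_a(\mathbf x)=\mathbb E[Y\mid \mathbf x,a]-g(\mathbf x).$$
As usual for Fisher consistency, we fix $\mathbf x$ and suppress it.

The vector $\mu$ is assumed to lie in a subspace $V$ of $\{\mu\in\mathbb R^{\mathcal A}:\sum_a\mu_a=0\}$, of dimension $D\ge1$. The main example is the model $V_r$ with interactions of order at most $r$. It is spanned by the functions $a\mapsto\prod_{k\in S}a^{(k)}$ with $1\le|S|\le r$, so $D=\sum_{j=1}^r\binom Kj$. We take effects to be bounded, and scale them to lie in the open unit ball $B$ of $V$.

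Treatment $a$ is optimal on the polyhedral cone
$$C_a=\{\mu\in V:\mu_a\ge\mu_b\text{ for all }b\}.$$
These cones cover $V$, and none contains a line. If $C_b$ meets the interior of $C_a$, then $\mu_a-\mu_b$ vanishes on $V$, so $C_b=C_a$.

A *surrogate with $m$ decision functions* consists of a set $U\subset\mathbb R^m$, maps $\Omega:U\to\mathbb R$ and $\Phi:U\to V$, and a decoder $\delta:U\to\mathcal A$. Its loss at $u=f(\mathbf X)$ is
$$\Omega(u)-\frac{Y-g(\mathbf X)}{\mathbb P(\mathbf A\mid\mathbf X)}\,\Phi_{\mathbf A}(u),$$
and its conditional risk is
$$R_\mu(u)=\Omega(u)-\langle\mu,\Phi(u)\rangle. \tag{1}$$
This form costs no generality in the lower bounds. Under uniform randomization, let $Y=y_0\pm1$ with probabilities $(1\pm\mu_a)/2$. The conditional risk of *any* loss $\ell(u,a,y)$ is then affine in $\mu$, and so has the form (1).

The surrogate is *Fisher consistent* if, for every $\mu\in B$, the risk has a minimizer and every minimizer decodes to an optimal treatment.

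Now suppose $U$ is open and $\Omega,\Phi$ are $C^2$. A *second-order stationary point* (SOSP) satisfies $\nabla R_\mu(u)=0$ and $\nabla^2R_\mu(u)\succeq0$. Randomly initialized gradient methods almost surely avoid all other stationary points, under standard conditions [9].

**Definition.** A $C^2$ surrogate is *second-order consistent* if, for Lebesgue almost every $\mu\in B$, the risk $R_\mu$ has an SOSP and every SOSP decodes to an optimal treatment. It is *first-order consistent* if the same holds for the points with $\nabla R_\mu(u)=0$.

We call a surrogate *tame* if $U,\Omega,\Phi$ are definable in an o-minimal expansion of the real field [23]. This includes every loss given by a finite formula in arithmetic operations, powers, $\exp$, $\log$, $\max$, case distinctions, and analytic functions restricted to compact boxes [24, 27]. No condition is placed on the decoder.

## 3. Methodology

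The unit circle shows where the factor of two comes from. For the objective $-\langle w,y\rangle$, first-order stationarity says that $w$ is parallel to $y$. The second-order condition adds that $w$ points the same way. One coordinate therefore certifies both an equation and an inequality. We arrange for every coordinate to do this, in a way that respects the cones $C_a$. Throughout this section, $m=\lceil D/2\rceil$.

### 3.1 A Colored Polytope

Let $e_a\in V$ satisfy $\langle\mu,e_a\rangle=\mu_a$. The polytope $\operatorname{conv}\{e_a\}$ is full-dimensional, and its vertex normal cones are the full-dimensional $C_a$. Truncate its proper faces in order of increasing dimension, using sufficiently shallow cuts. The result is a simple polytope $P$ whose normal fan is a barycentric subdivision of the original one [3]. Color each facet of $P$ by one plus the dimension of the face it came from.

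If $D$ is even, put $w(\mu)=\mu$. If $D$ is odd, replace $P$ by $P\times[-1,1]$, give the two new facets color $D+1$, and put $w(\mu)=(\mu,1)$. In both cases $P\subset\mathbb R^{2m}$, and every vertex $v$ lies on exactly one facet of each color $1,\dots,2m$. Writing $\mathcal N_v$ for the normal cone at $v$, there is a treatment $a(v)$ such that
$$w(\mu)\in\mathcal N_v\ \Longrightarrow\ \mu\in C_{a(v)}. \tag{2}$$

For a facet $F$ with unit outer normal $n_F$, let $s_F(y)=b_F-\langle n_F,y\rangle$ be its slack. An edge is contained in $2m-1$ facets and meets exactly two others, its *end facets*. After dilating $P$ by a large factor, we have:

- **(P1)** For each $y\in P$, the facets with $s_F(y)\le4$ have a common vertex. Let $v(y)$ be the first such vertex in a fixed ordering.
- **(P2)** For each vertex $v$, all facets not containing $v$ have slack above $4$ on the box $\{0\le s_F\le4\text{ for }F\ni v\}$.
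- **(P3)** For each edge $e$, all facets disjoint from $e$ have slack above $4$ on the prism where $0\le s_F\le4$ for $F\supset e$ and both end slacks are nonnegative.

### 3.2 The Surrogate Loss

Define two $C^\infty$ functions,
$$\varphi(s)=\begin{cases}e^{-3s/(1-s)},&s<1,\\0,&s\ge1,\end{cases}\qquad q(s)=\begin{cases}0,&s\le1,\\ e^{-\varphi(s-1)/(s-1)},&s>1.\end{cases}$$
Then $\varphi(0)=1$, $\varphi'<0$ on $(-\infty,1)$, and $\varphi''>0$ on $[0,1)$. The function $q$ increases from $0$ to $1$ on $[1,2]$ and is constant afterwards. Since $\varphi(t)/t$ is a product of nonnegative decreasing convex functions on $(0,\infty)$, it is convex. Hence $qq''\le(q')^2$.

Let $\mathcal F_j$ be the set of facets of colors $2j-1$ and $2j$. Set
$$G_j(y)=\sum_{F\in\mathcal F_j}\varphi(s_F(y)),\qquad M=\{y\in\mathbb R^{2m}:G_1(y)=\dots=G_m(y)=1\}.$$
We will show that $M$ is a compact smooth $m$-manifold contained in $P$. Pairing the colors of a barycentric subdivision is a device borrowed from the multisections of Rubinstein and Tillmann [19].

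On $M$, define $\mathbf q=(q_1,\dots,q_m)$ and a penalty $\Omega_0$ by
$$q_j(y)=2-\sum_{F\in\mathcal F_j}\{1-q(s_F(y))\},\qquad \Omega_0=\|\mathbf q\|_1-\|\mathbf q\|_{m+2}.$$
For a constant $c\ge0$, the objective and the decoder are
$$J_w(y)=c\,\Omega_0(y)-\langle w,y\rangle,\qquad \delta(y)=a(v(y)). \tag{3}$$
The penalty vanishes only on a thickened copy of the edge graph of $P$, and for generic $w$ it creates no new SOSP. A thickened graph fits into $\mathbb R^m$ when $m\ge3$. Appendix A.4 uses this to turn (3) into an unconstrained loss on $\mathbb R^m$.

## 4. Theoretical Properties

We begin with the lower bound.

**Theorem 4.1.** *A tame second-order consistent surrogate has $m\ge D/2$. A tame first-order consistent surrogate has $m\ge D$.*

The obstruction persists in the usual linear and finite kernel expansions. Suppose $u$ is a wrongly decoded SOSP of $R_\mu$, and let $\mu(\mathbf x)\equiv\mu$. Take $f(\mathbf x)=\beta_0+\beta^{\mathsf T}h(\mathbf x)$ with bounded features $h$. By the chain rule, $(\beta_0,\beta)=(u,0)$ is an SOSP of the population risk, with or without a ridge penalty on $\beta$. It gives every patient a suboptimal treatment.

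The first-order bound is attained by $R_\mu(u)=\frac12\|u\|^2-\langle\mu,u\rangle$ on $V$. The next theorem attains the second-order bound.

**Theorem 4.2.** *Let $D\ge5$ and $m=\lceil D/2\rceil$. There is a tame $C^\infty$ surrogate on $\mathbb R^m$ with the following properties.*

1. *Outside a fixed ball, $R_\mu(u)=c\|u\|^2$ for a constant $c>0$.*
2. *The surrogate is Fisher consistent, including at ties.*
3. *For every $\mu\in B$ outside finitely many hyperplanes, $R_\mu$ has exactly one SOSP, namely its global minimizer.*

Together the two theorems answer the question.

**Corollary 4.3.** *Let $K\ge3$ and $2\le r\le K$. The least number of decision functions of a tame second-order consistent surrogate on $V_r$ is*
$$\left\lceil\frac12\sum_{j=1}^r\binom Kj\right\rceil.$$
*This equals $2^{K-1}$ for arbitrary interactions and $\lceil K(K+1)/4\rceil$ for pairwise interactions.*

For the four diabetes drugs studied in [28], the answer is eight functions, or five if interactions are pairwise. No tame $C^2$ smoothing of the four-function $\psi$-loss can be second-order consistent, whatever decoder is used.

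We next turn to nonsmooth losses. Identify a treatment with the set of its active components, and consider the *sign rule* $\delta(u)=\{k:u_k>0\}$ on a compact set $U\subset\mathbb R^K$. A *trap* is a nonempty compact set $W\subset U$ such that no point of $W$ decodes to an optimal treatment and
$$\min_WR_\mu<\min_{\partial W}R_\mu.$$
The boundary is relative to $U$, and $\min\emptyset=\infty$. Every trap contains a spurious local minimizer.

The conditional risk of the generalized $\psi$-loss on $[-1,1]^K$ is $-\mu_{\delta(u)}\min_k|u_k|$. Each $a$ with $0<\mu_a<\max_b\mu_b$ gives the trap $\{u:a^{(k)}u_k\ge1/2\text{ for all }k\}$. So this loss can have $2^K-2$ disjoint traps.

Call a Fisher consistent surrogate *stable* if every minimizer has a neighborhood that decodes to optimal treatments. The $\psi$-loss is stable, as is any continuous surrogate with an excess risk bound of the kind in [28].

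**Theorem 4.4.** *Let $K\ge2$, and consider continuous surrogates with the sign rule.*

1. *If such a surrogate is Fisher consistent on $V_r$ for some $r\ge2$, then it has at least $\binom K{\lfloor K/2\rfloor}-1$ disjoint traps for a nonempty open set of $\mu$. Some surrogate that is Fisher consistent on $V_K$ never has more.*
2. *For stable surrogates on $U=[-1,1]^K$ and $V=V_K$, both statements hold with $2^{K-1}-1$ in place of $\binom K{\lfloor K/2\rfloor}-1$.*

Changing the loss while keeping stability and the sign rule can therefore halve the worst-case number of traps, but cannot reduce it further.

## 5. Conclusion and Discussion

With arbitrary interactions, $K$ decision functions suffice for consistency at global minimizers. For tame smooth losses, the number rises to $2^{K-1}$ at second-order stationary points and to $2^K-1$ at first-order ones. Theorems 4.1 and 4.2 do not use the product structure of $\mathcal A$. They also give the exact value $\lfloor N/2\rfloor$ for $N\ge6$ unrelated treatments.

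The results have limits. Theorem 4.2 is an existence result for the conditional risk. Its polytope is very large, and we make no claim about computing time or about the empirical landscape over a restricted function class. It also does not cover $D\le4$. Theorem 4.1 relies on tameness and concerns exact optimality. It does not bound how much value is lost at a wrong stationary point.

## Appendix A

### A.1 Two Lemmas on Definable Maps

We use the following standard facts about o-minimal structures [23]: definable choice, $C^1$ cell decomposition, the dimension formula for fibers, and the uniform bound on the number of connected components in a definable family. A definable subset of $\mathbb R^D$ has empty interior exactly when its dimension is below $D$, and exactly when it is Lebesgue null.

Adjoining $\exp$ to an o-minimal expansion of the real field preserves o-minimality [20]. We therefore assume that $\exp$ is definable. All cubes below are closed and axis-parallel.

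The first lemma is a standard covering estimate (compare [29]).

**Lemma A.1.** *Let $\{Z_\theta\}$ be a definable family of subsets of $\mathbb R^D$ with empty interior. For every $\ell>0$ there is $L$ such that, for every $\theta$, each cube of side $L$ contains a cube of side $\ell$ disjoint from $Z_\theta$.*

*Proof.* We show by induction on $k$ that, if all $Z_\theta$ have dimension at most $k$, then the part of $Z_\theta$ in a cube of side $L\ge1$ is covered by $O(L^k)$ unit cubes, uniformly. For $k=0$, use the bound on the number of components.

Let $k\ge1$. In each coordinate direction, only finitely many hyperplanes meet $Z_\theta$ in dimension $k$. Choose $O(L)$ other coordinate hyperplanes that cut a neighborhood of the cube into boxes with sides at most $1$. The sections of dimension below $k$ form a definable family. By induction, the points of $Z_\theta$ on the walls are covered by $O(L^k)$ unit cubes.

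A box meeting $Z_\theta$ either has a point of $Z_\theta$ on a wall or contains a whole component. Tripling the covering cubes and adding $O(1)$ more completes the induction.

Finally take $k=D-1$. Of about $(L/\ell)^D$ subcubes of side $\ell$, only $O(L^{D-1})$ meet $Z_\theta$. ∎

**Lemma A.2.** *Let $1\le m<D$, and let $\Psi_\theta:\mathbb R^D\to\mathbb R^m$ be a definable family of maps, not necessarily continuous. For every $\ell>0$ there is $L$ with the following property. For every $\theta$ and every cube $Q$ of side $L$, some fiber of $\Psi_\theta|_Q$ has a projection onto $D-m$ of the coordinates that contains a cube of side $\ell$.*

*Proof.* First let $m=1$. Let $Z_\theta$ consist of the points having no neighborhood on which $\Psi_\theta$ is $C^1$ with partial derivatives of constant sign ($+$, $-$ or $0$). This is a definable family of sets with empty interior. By Lemma A.1, for large $L$ the cube $Q$ contains a cube of side $2D\ell$ disjoint from $Z_\theta$. After translation and reflections, we may assume that $\Psi=\Psi_\theta$ is continuous and nondecreasing in each variable on $[-D\ell,D\ell]^D$.

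Put $p_0=0$ and $p_i=p_{i-1}+\ell(\mathbf 1-D\mathbf e_i)$, where $\mathbf e_i$ is the $i$th unit vector. These points lie in the cube, and $p_D=p_0$. Hence $\Psi(p_i)\le\Psi(p_{i-1})$ for some $i$.

The step from $p_{i-1}$ to $p_i$ lowers coordinate $i$ and raises every other coordinate by $\ell$. Let $z$ range over the $(D-1)$-cube that these other coordinates span. By monotonicity,
$$\Psi\big(z,(p_i)_i\big)\le\Psi(p_i)\le\Psi(p_{i-1})\le\Psi\big(z,(p_{i-1})_i\big).$$
By the intermediate value theorem, the fiber through $p_{i-1}$ has a point over every such $z$.

For $m>1$, write $\Psi_\theta=(f_\theta,\Psi'_\theta)$ with $f_\theta$ scalar. For each $i$, choose definably a point $\sigma_i(\theta,Q,t,z)$ of $Q\cap\{f_\theta=t\}$ whose coordinates other than the $i$th equal $z$. Use $0$ if there is none.

The maps $z\mapsto\Psi'_\theta(\sigma_i(\theta,Q,t,z))$ form a definable family from $\mathbb R^{D-1}$ to $\mathbb R^{m-1}$, with parameters $(i,\theta,Q,t)$. Induction gives a side length $L'$ for this family. Apply the scalar case to $f_\theta$ with $L'$ in place of $\ell$, and then the induction hypothesis to the resulting cube. ∎

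### A.2 Proof of Theorem 4.1

Fix a full-dimensional cone $C=C_a$. For $u\in U$, let
$$S(u)=\{\mu\in V:\nabla R_\mu(u)=0,\ \nabla^2R_\mu(u)\succeq0\}.$$
This set is convex, because both derivatives are affine in $\mu$.

**Step 1: removing the exceptional null set.** We claim that the definable set
$$\Lambda=\{\mu\in B\cap\operatorname{int}C:\ \mu,\nu\in S(u)\text{ for some }u\in U\text{ and }\nu\in B\setminus C\}$$
has empty interior. Otherwise we can choose witnesses $u(\mu),\nu(\mu)$ on a nonempty open set $O\subset\Lambda$, with $\nu$ of class $C^1$. Put
$$\Theta_t(\mu)=(1-t)\mu+t\nu(\mu)\in S(u(\mu))\cap B,\qquad 0\le t\le1.$$

Fix $\bar\mu\in O$. The Jacobian determinant of $\Theta_t$ at $\bar\mu$ is a polynomial in $t$ that equals $1$ at $t=0$. So for some $t$ near $1$, the determinant is nonzero and $\Theta_t(\bar\mu)\notin C$. After shrinking $O$, the map $\Theta_t$ is a diffeomorphism onto an open subset of $B\setminus C$.

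For almost every $\mu\in O$, neither $\mu$ nor $\Theta_t(\mu)$ is exceptional. Then $b=\delta(u(\mu))$ is optimal for both. Optimality for $\mu$ gives $C_b=C$. Optimality for $\Theta_t(\mu)$ then gives $\Theta_t(\mu)\in C$, a contradiction.

Let $\mathcal G$ be the set of $\mu\in(B\cap\operatorname{int}C)\setminus\Lambda$ for which an SOSP exists. Its complement in $B\cap\operatorname{int}C$ is definable and has empty interior. Choose an SOSP $u(\mu)$ definably on $\mathcal G$. Then
$$\mu\in S(u(\mu))\cap B\subset C\qquad\text{for all }\mu\in\mathcal G. \tag{4}$$

**Step 2: logarithmic coordinates.** Take a complete flag of faces $\{0\}=E_0\subset\dots\subset E_D=C$ and vectors $v_i\in E_i\setminus E_{i-1}$. Choose linear functionals $x_i\ge0$ on $C$ with $C\cap\{x_i=0\}=E_{i-1}$ and $x_i(v_i)=1$.

The matrix $(x_i(v_j))$ is unit upper triangular, so $x_1,\dots,x_D$ are coordinates on $V$. The coefficient of $v_i$ in $\mu$ has the form $x_i+\sum_{j>i}c_{ij}x_j$. Hence, for small $\kappa>0$, the region
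$$0<x_1\le\kappa,\qquad 0<x_{i+1}\le\kappa x_i\quad(i<D)$$
lies in $\frac13B\cap\operatorname{int}C$. In the coordinates $\log x_i$, this region contains arbitrarily large cubes. By Lemma A.1, so does its intersection with $\mathcal G$.

**Step 3: one point is stationary for many effects.** Suppose $D\ge2m+1$, and let $\tau=m^2+2$. Apply Lemma A.2 with $\ell=\log\tau$ to the map $u(\mu)$ in logarithmic coordinates, extended by zero off $\mathcal G$. One fiber projects onto a cube of side $\log\tau$ in $D-m\ge m+1$ coordinates. Relabel $m+1$ of these as $x_1,\dots,x_{m+1}$.

We obtain a point $u$ with $S(u)\cap B\subset C$, numbers $t_i>0$, and effects $\mu^0,\dots,\mu^{m+1}\in S(u)\cap\frac13B$ such that
$$x_i(\mu^j)=\begin{cases}\tau t_i,&j=i,\\ t_i,&j\ne i,\end{cases}\qquad 1\le i\le m+1,\quad 0\le j\le m+1.$$

**Step 4: a trace inequality.** Let $H_j=\nabla^2R_{\mu^j}(u)\succeq0$ and $H=H_1+\dots+H_{m+1}$. On the range of $H$, the $m+1$ positive semidefinite matrices $H^{-1/2}H_jH^{-1/2}$, $j\ge1$, sum to the identity. That identity has trace at most $m$, so one of them, say the $i$th, has trace at most $m/(m+1)$. Therefore $H_i\preceq\frac m{m+1}H$, that is,
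$$H_i\preceq m\sum_{j\ge1,\ j\ne i}H_j.$$
Consider the affine combination
$$\nu=\frac1{m^2}\Big(\mu^0-\mu^i+m\sum_{j\ge1,\ j\ne i}\mu^j\Big).$$
It satisfies $\nabla R_\nu(u)=0$, $\nabla^2R_\nu(u)\succeq0$ and $\|\nu\|<(m^2+2)/(3m^2)\le1$. Thus $\nu\in S(u)\cap B\subset C$. But
$$x_i(\nu)=\frac{t_i(1-\tau+m^2)}{m^2}<0,$$
which contradicts $x_i\ge0$ on $C$. Hence $D\le2m$.

**The first-order bound.** Drop the Hessian condition from $S(u)$. Steps 1 and 2 are unchanged, and $S(u(\mu))$ is now an affine space of dimension at least $D-m$. If $m<D$, it contains $\mu\pm v/2$ for some unit vector $v$. For $\mu\in\mathcal G\cap\frac13B$, (4) gives $|x_i(v)|\le2x_i(\mu)$ for all $i$. This is impossible when $\mu$ is small enough. ∎

The trace argument in Step 4 is adapted from lower bounds on positive semidefinite rank [10, Theorem 24]. A single semidefinite representation of a polytope must be larger than its dimension [4]. Here Lemma A.2 is what allows an $m$-parameter family of spectrahedra to be handled. Logarithmic images of spectrahedra are studied in [1].

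### A.3 The Landscape on $M$

Since $\varphi\ge0$ and $\varphi(s)>1$ for $s<0$, the set $\mathcal Q=\{G_1\le1,\dots,G_m\le1\}$ lies in $P$. In particular, $M$ is compact. The curve
$$\Gamma=\{(s,s'):\varphi(s)+\varphi(s')=1\}$$
is a regular level set. It consists of a strictly convex arc in $(0,1)^2$ and the two rays $[1,\infty)\times\{0\}$ and $\{0\}\times[1,\infty)$.

Near $y\in M$, use the $2m$ slacks at $v(y)$ as affine coordinates, paired by color as $(s_j,s_j')$. All other slacks exceed $4$. Thus $G_j=\varphi(s_j)+\varphi(s_j')$, and $M$ coincides locally with $\Gamma^m$. So $M$ is a regular level set, and hence an orientable smooth $m$-manifold. It is nonempty by (P2).

In these coordinates, $q_j=q(t_j)$ with $t_j=\max(s_j,s_j')$. Therefore $\Omega_0\ge0$, with equality exactly when at most one $t_j$ exceeds $1$.

The penalty is smooth where $\mathbf q\ne0$. Every derivative of $q$ is $O(q^{1-\varepsilon})$ for every $\varepsilon>0$, and the $k$th derivatives of the $(m+2)$-norm are $O(\|\mathbf q\|^{1-k})$. By the chain rule, all derivatives of $\|\mathbf q\|_{m+2}$ tend to zero as $\mathbf q\to0$. Hence $\Omega_0$ is $C^\infty$ on all of $M$.

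Call $w\in\mathbb R^{2m}$ *generic* if, at every vertex $v$, all its coefficients in the basis $\{n_F:F\ni v\}$ are nonzero. The vector $w(\mu)$ is generic for $\mu$ outside finitely many hyperplanes.

**Lemma A.3.** *Let $c>0$. For generic $w$, the function $J_w$ has exactly one SOSP on $M$. For every $w$, each global minimizer $y$ satisfies $\Omega_0(y)=0$ and $w\in\mathcal N_{v(y)}$.*

*Proof.* Let $w$ be generic and let $y$ be an SOSP. In the coordinates at $v(y)$,
$$J_w=\text{const}+c\,\Omega_0+\sum_j(\alpha_js_j+\alpha'_js'_j),$$
where $\alpha_j,\alpha_j'\ne0$ are the coefficients of $w$. Relabel so that $s_1=t_1=\max_jt_j$.

Suppose first that $s_1\ge1$. Then $s_1$ is a local coordinate on the first copy of $\Gamma$, and $ds_1'/ds_1=0$ at $y$. Stationarity gives $c\,\partial_1\Omega_0=-\alpha_1\ne0$. Since $\Omega_0\ge0$, this forces $\Omega_0(y)>0$. It also forces $q'(s_1)\ne0$, so $1<s_1<2$.

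Write $p=m+2$, $N(z)=\|z\|_p$ and $\omega=q_1^p/\sum_jq_j^p$. Then $\omega\in[1/m,1)$, and the partial derivatives of $N$ at $\mathbf q$ satisfy
$$\omega\le N_1=\omega^{1-1/p}\le1,\qquad q_1N_{11}=(p-1)N_1(1-\omega).$$
Using $qq''\le(q')^2$, we get
$$\partial_1^2\Omega_0=(1-N_1)q''-N_{11}(q')^2\le\frac{(q')^2}{q}(1-\omega)\Big(1-\frac{m+1}m\Big)<0.$$
The remaining terms of $J_w$ are affine along the ray. This contradicts the second-order condition.

Hence all $t_j<1$. Then $\Omega_0$ vanishes near $y$, and each pair $(s_j,s_j')$ lies on the open arc. The Lagrange conditions read
$$(\alpha_j,\alpha_j')=-\lambda_j\big(\varphi'(s_j),\varphi'(s'_j)\big),\qquad\lambda_j\ne0.$$
Because $\varphi''>0$, the second-order condition gives $\lambda_j>0$. So all coefficients of $w$ are positive, and $w\in\operatorname{int}\mathcal N_{v(y)}$. This determines $v(y)$.

The ratio $\varphi'(s)/\varphi'(s')$ is strictly monotone along the arc, so $\alpha_j/\alpha_j'$ determines $(s_j,s_j')$. Thus there is at most one SOSP, which we call $y_w$. It exists and is the global minimizer, because $M$ is compact.

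We have $w=\sum_j\lambda_j\nabla G_j(y_w)$ with $\lambda_j>0$, and each $G_j$ is convex on $P$. So $y_w$ maximizes $\langle w,\cdot\rangle$ on $\mathcal Q$, and
$$\min_MJ_w=-\max_{\mathcal Q}\langle w,\cdot\rangle.$$
By continuity this identity holds for all $w$. Any minimizer $y$ of $J_w$ therefore has $\Omega_0(y)=0$ and maximizes $\langle w,\cdot\rangle$ on $\mathcal Q$.

The gradients $\nabla G_j(y)=-\sum_{F\in\mathcal F_j}\varphi'(s_F(y))\,n_F$ are linearly independent and lie in $\mathcal N_{v(y)}$. The Karush–Kuhn–Tucker conditions give $w\in\mathcal N_{v(y)}$. ∎

### A.4 Proof of Theorem 4.2

Here $m\ge3$. We transfer $J_w$ from $M$ to $\mathbb R^m$. All definability statements refer to the real field with $\exp$, which is o-minimal [27].

**Step 1: a neighborhood of $\{\Omega_0=0\}$ embeds in $\mathbb R^m$.** For each vertex $v$ and edge $e$ of $P$, define
$$M_v=M\cap\{s_F\le3\text{ for }F\ni v\},$$
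$$M_e=M\cap\{s_F\le2\text{ for }F\supset e,\ \ s_F\ge3\text{ for both end facets}\}.$$
By (P2), the sets $M_v$ are disjoint products of $m$ closed arcs.

By (P3), the equations of $M$ on $M_e$ have a simple form. The slack paired with the color of the end facets is zero, and each of the other $m-1$ pairs lies on $\Gamma\cap[0,2]^2$. The position along $e$ is free. Thus $M_e$ is an interval times an $(m-1)$-cube. It meets the sets $M_v$ only in its two ends, which lie in the boundaries of the $M_v$ at the endpoints of $e$.

Distinct sets $M_e$ and $M_{e'}$ are disjoint. At a common point, (P1) would give $e$ and $e'$ a common endpoint. The end facet of $e$ there contains $e'$, so its slack would be both at least $3$ and at most $2$.

The union of all these sets contains $\{\Omega_0=0\}$ in its interior. To see this, let $\Omega_0(y)=0$, with $t_2,\dots,t_m\le1$. If $t_1<3$, then $y$ is interior to $M_{v(y)}$. Otherwise $2m-1$ slacks at $v(y)$ are at most $1$, and they determine an edge $e$. All points of $M$ near $y$ then lie in $M_{v(y)}\cup M_e$.

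The union is an orientable $m$-manifold made of $0$-handles and $1$-handles. Such a manifold embeds in $\mathbb R^m$ when $m\ge3$. Indeed, embed the $0$-handles disjointly with consistent orientation, join them by disjoint arcs, and thicken the arcs. The framings match by orientability.

The function $\Omega_0$ has finitely many critical values, by Sard's theorem and definability. Choose $\eta>0$ so that $(0,3\eta]$ contains none of them and $\{\Omega_0\le3\eta\}$ lies in the interior of the union.

Embeddings of a compact manifold are open in the $C^1$ topology [6]. By polynomial approximation, we may take the embedding of $\{\Omega_0\le3\eta\}$ to be polynomial. Identify this set with its image in $\{\|u\|<\rho\}$, where $\rho^2>3\eta$. The inverse map $y(u)$ is smooth and definable.

**Step 2: extending the penalty without new SOSPs.** Let
$$W=\{\|u\|\le\rho\}\setminus\{\Omega_0<2\eta\}.$$
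This is a compact manifold whose boundary consists of $\partial_0W=\{\Omega_0=2\eta\}$ and the sphere $\partial_1W=\{\|u\|=\rho\}$. Every component of $W$ meets $\partial_0W$, since the ball is connected.

We use the following fact [15, Theorems 2.5 and 8.1]. If $H_0(W,\partial_0W)=0$, then there is a Morse function $W\to[0,1]$ whose level sets at $0$ and $1$ are $\partial_0W$ and $\partial_1W$, with no critical point on the boundary and none of index $0$.

Rescale its range to $[2\eta,\rho^2]$. By uniqueness of collars [6], we may assume that it agrees with $\Omega_0$ near $\partial_0W$ and with $\|u\|^2$ near $\partial_1W$. Gluing gives a smooth function $\Omega_1$ on $\mathbb R^m$ that equals $\Omega_0$ on $\{\Omega_0\le2\eta\}$ and $\|u\|^2$ for $\|u\|\ge\rho$. It has no SOSP outside $O=\{\Omega_0<\eta\}$.

**Step 3: making the extension tame.** Let $\chi_0=1-q(2\Omega_0/\eta-1)$, extended by zero to $\mathbb R^m$, and let $\chi_1=q(\|u\|^2/\rho^2-1)$. For a polynomial $\pi$, put
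$$\Omega_2=\chi_0\Omega_0+\chi_1\|u\|^2+(1-\chi_0-\chi_1)\pi.$$
This function is smooth and definable, and $\Omega_2-\Omega_1=(1-\chi_0-\chi_1)(\pi-\Omega_1)$.

Having no SOSP on a given compact set is an open condition in the $C^2$ topology. Choose $\pi$ sufficiently $C^2$-close to $\Omega_1$ on $\{\|u\|\le2\rho\}$. Then $\Omega_2$ has no SOSP on $E=\{\|u\|\le2\rho\}\setminus O$. Now define
$$R_\mu(u)=c\,\Omega_2(u)-\langle w(\mu),\chi_0(u)y(u)\rangle.$$
This has the form (1), with the last coordinate of $\chi_0y$ absorbed into $\Omega$ when $D$ is odd. Use the decoder (3) on $O$, and any fixed treatment elsewhere.

For large $c$, the function $R_\mu/c$ is $C^2$-close to $\Omega_2$, uniformly over $\mu\in B$. It therefore has no SOSP on $E$. For $\|u\|\ge2\rho$ we have $R_\mu=c\|u\|^2$, which proves property 1. So $R_\mu$ attains its minimum, and all its SOSPs lie in $O$.

On $O$ we have $R_\mu=J_{w(\mu)}$, and by Lemma A.3 the set $O$ contains every minimizer of $J_{w(\mu)}$ on $M$. Properties 2 and 3 now follow from Lemma A.3 and (2). ∎

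### A.5 Proof of Theorem 4.4

**Lower bounds.** For part 1, take $\mu^0\in B\cap V_2$ to be a positive multiple of the centered function $b\mapsto-(|b|-\lfloor K/2\rfloor)^2$. Its optimal treatments form the middle layer $\mathcal B=\{b:|b|=\lfloor K/2\rfloor\}$. For $b\in\mathcal B$, let $Z_b$ be the set of minimizers of $R_{\mu^0}$ that decode to $b$. By Fisher consistency, these sets partition the minimizers.

Suppose a minimizer $u$ is a limit of points that decode to $b$. Then $\delta(u)\subset b$ and $\delta(u)\in\mathcal B$, so $\delta(u)=b$. In particular, $Z_b$ is compact.

The same observation shows that $Z_b$ is nonempty. Adding $\varepsilon\sum_ka^{(k)}b^{(k)}$ to $\mu^0_a$ makes $b$ uniquely optimal. As $\varepsilon\downarrow0$, minimizers of the perturbed risk accumulate at a minimizer of $R_{\mu^0}$.

Choose disjoint compact neighborhoods $W_b$ of the $Z_b$ on which $\delta\supset b$. Their boundaries contain no minimizer of $R_{\mu^0}$. Hence $\min_{W_b}R_\mu<\min_{\partial W_b}R_\mu$ for all $\mu$ near $\mu^0$.

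A nonempty open set of such $\mu$ has a fixed unique optimum $b_0\in\mathcal B$. For $b\ne b_0$, no superset of $b$ equals $b_0$, so $W_b$ is a trap.

For part 2, take $\mu^0_a$ proportional to $\prod_ka^{(k)}$. It has $2^{K-1}$ optimal treatments. By stability, no minimizer has a zero coordinate, since raising that coordinate would change the parity of the decoded treatment. Thus $\delta$ is locally constant near the minimizers, and the same argument applies with $\delta=b$ on $W_b$.

**Upper bounds.** Any finite family of traps persists under small perturbations of $\mu$ in $V_K$. So we may assume that the entries of $\mu$ are distinct. Every trap contains a local minimizer, and the global minimizer lies in no trap. It therefore suffices to count local minimizers.

For part 1, take $U=[0,1]^K$ and the negative Lovász extension [13],
$$R_\mu(u)=-\int_0^1\mu_{\{k:u_k>t\}}\,dt.$$
This is an average of the values $-\mu_b$ in which $\delta(u)$ has positive weight. Hence it is Fisher consistent.

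The risk is affine on each simplex spanned by the indicator vectors of a chain of sets, and these simplices cover $U$. So a local minimizer is an indicator vector $\mathbf 1_b$ with $\mu_b>\mu_{b'}$ for every other $b'$ comparable to $b$. Such sets form an antichain. By Sperner's theorem [21], there are at most $\binom K{\lfloor K/2\rfloor}$ of them.

For part 2, take the negative multilinear extension on $[-1,1]^K$,
$$R_\mu(u)=-\sum_a\mu_a\prod_k\frac{1+a^{(k)}u_k}2.$$
At a minimizer, every treatment of positive weight is optimal, and all nearby points decode to such treatments. Hence the surrogate is stable.

The risk is harmonic on each face of the cube. A local minimum in the relative interior of a face would make the risk constant on that face. Since the entries of $\mu$ are distinct, local minimizers are vertices, and no two of them are adjacent. There are therefore at most $2^{K-1}$. ∎
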